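# STOCHASTIC DECOMPOSITION: A SHORT PROOF OF CONVERGENCE IN OBJECTIVE VALUE

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convergence theorem of Higle and Sen for stochastic decomposition. The algorithm and the assumptions are theirs: independent sampling, a compact feasible set and support, a nonempty bounded dual polyhedron, and nonnegative recourse cost. The proof uses the strong law of large numbers, a count of dual vertices, and the pigeonhole principle. It also gives a stronger conclusion. With probability one, the objective values of the entire incumbent sequence converge to the optimal value, so that every accumulation point of that sequence is optimal.

**1. Introduction.** A two-stage linear program with recourse has the form

$$
\text{Min}\ \{f(x)=cx+E[h(x,\tilde\omega)] \mid x\in X\}, \tag{P}
$$

where

$$
h(x,\omega)=\text{Min}\ \{gy \mid Wy=\omega-Tx,\ y\ge 0\}.
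$$

The stochastic decomposition (SD) algorithm of Higle and Sen [1991] solves (P) by cutting planes, drawing one observation of $\tilde\omega$ per iteration. Its cuts are inexact, because they use only the observations and dual vertices found so far. They also fade, because old cuts are scaled down as the sample grows. A convergence proof must control both effects.

Under assumptions A1–A3 below, Higle and Sen prove that, with probability one, some subsequence of the incumbent solutions has only optimal accumulation points (their Theorem 7). They prove the same for the iterates of a basic method without incumbents (Theorem 4). They also identify a suitable subsequence of incumbents (Theorem 9) and show that averaged objective estimates converge to the optimal value (Theorem 10). We recover all four results under the same assumptions. The three that concern SD follow from our Theorem 5, which states that the incumbent objective values converge to the optimal value with probability one. In particular, all accumulation points of the incumbents are optimal. At the end of their §3, Higle and Sen describe this as a property that the algorithm appears to lack.

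Later work on SD falls into two groups. The first develops the original approach. It includes the convergence framework of Higle and Sen [1992], which allows nonmonotone descent, and their monograph [1996]. The second adds a quadratic proximal term to the master problem, beginning with Higle and Sen [1994]. For the regularized algorithm, Sen and Liu [2016] obtain convergence of the whole incumbent sequence, and Liu and Sen [2020] obtain rates for certain quadratic programs. We treat the original algorithm, which has no proximal term. We know of no shorter proof for it and no earlier statement of Theorem 5, although we have not checked this against the full texts of the later works. Our detailed comparison is with the 1991 paper.

Both counting arguments have precedents. Lemma 1 turns a bound on the number of errors into a bound on their total expected size, a device familiar from on-line learning (see Littlestone [1989]). Lemma 3 is the compactness argument of Kelley [1960] in a packing form (see Lan [2022, Proposition 1]). Higle and Sen also pack blocks of consecutive iterates in their appendix, and the lower bounding property in Lemma 2(a) is theirs. The main saving comes from retaining the fact that accurate iterations recur *with bounded gaps*. This leaves the incumbent no time to drift between them.

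In §2 we analyze the cuts and the basic method, and in §3 we prove the main theorem. The statistics used for termination are treated in §4, and §5 compares the two proofs.

**2. The underlying method.** We describe the basic method with one added freedom: in each iteration, one earlier cut may be rebuilt. The results of this section then apply to SD as well.

**2.1. Notation and assumptions.** Let $\Omega$ be the support of $\tilde\omega$. We assume throughout:

A1. The polyhedron $\{\pi \mid \pi W\le g\}$ is nonempty and bounded.

A2. The sets $X$ and $\Omega$ are nonempty and compact.

A3. For each $x\in X$, $h(x,\tilde\omega)\ge 0$ with probability one (wp1).

Let $V$ be the finite set of vertices of the polyhedron in A1, and let $\omega^1,\omega^2,\dots$ be independent observations of $\tilde\omega$. For nonempty $U\subseteq V$, define

$$
h_U(x,\omega)=\max_{\pi\in U}\pi(\omega-Tx),\qquad
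H^U(x)=E[h_U(x,\tilde\omega)],\qquad
H^U_k(x)=\frac1k\sum_{s=1}^k h_U(x,\omega^s).
$$

Write $H=H^V$. Linear programming duality gives $h=h_V$, so $f(x)=cx+H(x)$. Put

$$
M=\max_{V\times X\times\Omega}|\pi(\omega-Tx)|,\qquad L=\|c\|+\max_{\pi\in V}\|\pi T\|.
$$

The functions $f$, $H^U$ and $H^U_k$ are $L$-Lipschitz. In particular, $f$ attains its minimum $f^*$ on $X$.

We need two elementary facts about the sample. With probability one,

$$
h(x,\omega^s)\ge0\quad\text{for all } x\in X \text{ and all } s, \tag{1}
$$

$$
\eta_k:=\max_U\,\max_{x\in X}\,|H^U_k(x)-H^U(x)|\to0. \tag{2}
$$

For (1), apply A3 on a countable dense subset of $X$ and use continuity. For (2), apply the strong law of large numbers to each of the finitely many sets $U$ at each point of a finite $\delta$-net of $X$. This gives $\limsup\eta_k\le2L\delta$ wp1. Now take $\delta=1,\frac12,\frac13,\dots$.

**2.2. The basic method.** We write $\ell^k_t$ for cut number $t$ as it stands in iteration $k$. Initially there are no cuts.

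**Step 0.** Choose $x^1\in X$. Set $x^0=x^1$, $V_0=\emptyset$ and $k=0$.

**Step 1.** Increase $k$ by one. Choose $p_k\in\{0,\dots,k\}$ and put $z^k=x^{p_k}$. Then draw $\omega^k$.

**Step 2.** For each $t\in\{k,p_k\}$, find $\pi\in V$ with $\pi(\omega^k-Tx^t)=h(x^t,\omega^k)$. Add these vertices to $V_{k-1}$ to form $V_k$.

**Step 3.** a. For each $t\in\{k,p_k\}$, *build* cut $t$ at $x^t$, replacing any earlier version:

$$
\ell^k_t(x)=\frac1k\sum_{s=1}^k\pi_s(\omega^s-Tx),\qquad \pi_s\in\operatorname{argmax}\{\pi(\omega^s-Tx^t)\mid\pi\in V_k\}.
$$

b. For every other existing cut, set $\ell^k_t=\frac{k-1}{k}\,\ell^{k-1}_t$.

**Step 4.** Let $x^{k+1}$ minimize $f_k(x)=cx+\max_t\ell^k_t(x)$ over $X$. Return to Step 1.

The basic method of Higle and Sen is the case $p_k=k$. They start from a solution of the mean value problem, but the starting point will not matter. As is implicit in their description, all choices, including the resolution of ties, are measurable, and $\omega^k$ is independent of everything determined before it is drawn.

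Every $f_k$ is $L$-Lipschitz. Moreover, a cut built in iteration $k$ satisfies

$$
\ell^k_t\le H^V_k\ \text{ on } X,\qquad \ell^k_t(x^t)=H^{V_k}_k(x^t). \tag{3}
$$

**2.3. Limiting behavior.** We first show that the undiscovered vertices become irrelevant at the points where cuts are built. The reason is that each error observed there reveals a new vertex.

**Lemma 1.** *With probability one, $H^{V_k}_k(x^k)-H(x^k)\to0$ and $H^{V_k}_k(z^k)-H(z^k)\to0$.*

**Proof.** We treat $z^k$; the argument for $x^k$ is identical. For $k\ge2$, let

$$
d_k=h(z^k,\omega^k)-h_{V_{k-1}}(z^k,\omega^k)\in[0,2M].
$$

If $d_k>0$, then Step 2 adds a vertex outside $V_{k-1}$. This happens at most $|V|$ times, so $\sum_k d_k\le2M|V|$. Since $\omega^k$ is independent of $(z^k,V_{k-1})$, we have $E[d_k]=E[H(z^k)-H^{V_{k-1}}(z^k)]$. Summing these nonnegative terms gives

$$
E\sum_{k\ge2}\big[H(z^k)-H^{V_{k-1}}(z^k)\big]\le2M|V|.
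$$

Hence the series converges wp1, and its terms tend to zero. The result follows from (2) and

$$
H^{V_{k-1}}(z^k)-\eta_k\le H^{V_k}_k(z^k)\le H(z^k)+\eta_k.\qquad\blacksquare
$$

No further probability is needed. *From now on we fix a sample path on which (1), (2) and the limits of Lemma 1 hold.* Such paths have probability one. All limits and $o(1)$ terms refer to this path.

**Lemma 2.** (a) *For every $k$, $f_k\le f+\eta_k$ on $X$.*

(b) *$f_k(z^k)-f(z^k)\to0$.*

(c) *For each fixed $j\ge0$, $f_{k+j}(x^k)-f(x^k)\to0$ as $k\to\infty$.*

**Proof.** Suppose that, as of iteration $k$, cut $t$ was last built in iteration $m$. By (3) and (1),

$$
\ell^k_t=\frac mk\,\ell^m_t\le\frac mk\,H^V_m\le H^V_k\le H+\eta_k .
$$

This proves (a). For (b) and (c), it is now enough to exhibit one cut whose value at the point in question is within $o(1)$ of $H$. For (b), cut $p_k$ has this property by (3) and Lemma 1.

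For (c), let $m\in\{k,\dots,k+j\}$ be the last iteration up to $k+j$ in which cut $k$ was built. Then $x^k\in\{x^m,z^m\}$. Since $m/(k+j)\to1$ and $H$ is bounded on $X$, (3) and Lemma 1 give

$$
\ell^{k+j}_k(x^k)=\frac{m}{k+j}\,H^{V_m}_m(x^k)=H(x^k)+o(1).\qquad\blacksquare
$$

For $k\ge2$, let $v_k=f_{k-1}(x^k)$. This is the minimum of $f_{k-1}$ on $X$, so Lemma 2(a) yields

$$
v_k\le f^*+\eta_{k-1}. \tag{4}
$$

Call iteration $k$ *$\epsilon$-accurate* if $f(x^k)\le v_k+\epsilon$. Such iterations recur with bounded gaps.

**Lemma 3.** *For every $\epsilon>0$ there is an integer $B$ such that, for all sufficiently large $n$, some iteration $k$ with $n-B<k\le n$ is $\epsilon$-accurate.*

**Proof.** Choose $\delta>0$ with $2L\delta<\epsilon$, and cover $X$ by $B$ sets of diameter at most $\delta$. Two of the points $x^{n-B},\dots,x^n$ lie in the same set, say $x^s$ and $x^k$ with $s<k$. Since $f-f_{k-1}$ is $2L$-Lipschitz,

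$$
f(x^k)-v_k\le f(x^s)-f_{k-1}(x^s)+2L\delta .
$$

The lag $k-1-s$ lies in the fixed finite set $\{0,\dots,B-1\}$. By Lemma 2(c), the right-hand side therefore tends to $2L\delta<\epsilon$ as $n\to\infty$. ■

With $p_k=k$, the next result is Theorem 4 of Higle and Sen.

**Theorem 4.** *Under A1–A3, with probability one, $\liminf_k f(x^k)=f^*$. Hence $\{x^k\}$ has a subsequence all of whose accumulation points are optimal.*

**Proof.** For each $\epsilon>0$, Lemma 3 and (4) give $f^*\le f(x^k)\le f^*+\epsilon+\eta_{k-1}$ for infinitely many $k$. Thus $f(x^k)\to f^*$ along some subsequence. Its accumulation points are optimal because $X$ is closed and $f$ is continuous. ■

**3. Stochastic decomposition.** SD singles out one iterate as the incumbent and rebuilds its cut in every iteration.

**3.1. Further notation.** The incumbent at the end of iteration $k$ is $\bar x^k=x^{i_k}$. Fix $r\in(0,1)$.

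**Algorithm SD.** Run the method of §2.2 with $i_0=i_1=0$ and $p_k=i_{k-1}$, so that $z^k=\bar x^{k-1}$. In each iteration $k\ge2$, once the cuts have been updated, test whether

$$
f_k(x^k)-f_k(\bar x^{k-1})<r\theta^k,\qquad\text{where }\ \theta^k=v_k-f_{k-1}(\bar x^{k-1}). \tag{5}
$$

If (5) holds, set $i_k=k$. Otherwise set $i_k=i_{k-1}$.

This is the algorithm of Higle and Sen [1991, §3.1]. No test is needed at $k=1$, since $x^1=\bar x^0$. As in their analysis, the incumbent's cut, initially numbered $0$, is one of the cuts that define $f_k$. Note that $\theta^k\le0$, because $v_k$ is the minimum of $f_{k-1}$ on $X$.

**3.2. Proof of convergence.** We show that the incumbent is nearly optimal after each late accurate iteration, and that it can worsen only by $o(1)$ per iteration.

**Theorem 5.** *Under A1–A3, the incumbents of SD satisfy, with probability one,*

$$
f(\bar x^k)\to f^*\qquad\text{and}\qquad f_k(\bar x^k)\to f^*.
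$$

*In particular, with probability one, every accumulation point of $\{\bar x^k\}$ is optimal.*

**Proof.** By Lemma 2(b) and Lemma 2(c) with $j=0$,

$$
f_k(x)=f(x)+o(1)\qquad\text{for }x\in\{x^k,\bar x^{k-1}\},\text{ and hence for }x=\bar x^k. \tag{6}
$$

Since $\theta^k\le0$, we have $f_k(\bar x^k)\le f_k(\bar x^{k-1})$ whether or not (5) holds. By (6),

$$
f(\bar x^k)\le f(\bar x^{k-1})+o(1). \tag{7}
$$

Fix $\epsilon>0$, and let $k$ be an $\epsilon$-accurate iteration. If (5) holds, then $f(\bar x^k)=f(x^k)\le v_k+\epsilon$. If (5) fails, then $\bar x^k=\bar x^{k-1}$, and (6), applied at $k$ and at $k-1$, gives

$$
v_k+\epsilon-f(\bar x^k)\ \ge\ f(x^k)-f(\bar x^k)\ \ge\ r\big(v_k-f(\bar x^k)\big)-o(1).
$$

This rearranges to $(1-r)\big(f(\bar x^k)-v_k\big)\le\epsilon+o(1)$. In both cases, (4) shows that along the $\epsilon$-accurate iterations,

$$
f(\bar x^k)\le f^*+\frac{\epsilon}{1-r}+o(1). \tag{8}
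$$

By Lemma 3, every large $n$ has an $\epsilon$-accurate iteration $k$ with $n-B<k\le n$. Apply (8) at $k$, and then (7) at $k+1,\dots,n$. Fewer than $B$ error terms are added, and $B$ does not depend on $n$. Therefore

$$
\limsup_{n\to\infty}f(\bar x^n)\le f^*+\frac{\epsilon}{1-r}.
$$

Since $\epsilon$ is arbitrary and $f(\bar x^n)\ge f^*$, the first limit follows. The second follows from (6), and the last assertion from the continuity of $f$ on the compact set $X$. ■

Theorem 5 contains Theorem 7 of Higle and Sen, with the whole sequence serving as the subsequence.

**4. Termination statistics.** Higle and Sen base their stopping rules on averages of $f_k(\bar x^k)$ and on the quantities $\theta^k$. The following corollary contains their Theorems 9 and 10. It also contains their Lemma 8, which ensures that the subsequence in their Theorem 9 is infinite.

**Corollary 6.** *Under A1–A3, the following hold for SD with probability one.*

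(a) *$\frac1m\sum_{k=1}^m f_k(\bar x^k)\to f^*$.*

(b) *If the incumbent changes infinitely often, at iterations $k_1<k_2<\cdots$, then $\frac1m\sum_{n=1}^m f_{k_n}(\bar x^{k_n})\to f^*$ and $\theta^{k_n}\to0$. Moreover, with $S_n=\frac1n\sum_{m=1}^n\theta^{k_m}$, the set $N^*=\{n\mid\theta^{k_n}\ge S_n\}$ is infinite, and every accumulation point of $\{\bar x^{k_n}\}_{n\in N^*}$ is optimal.*

**Proof.** The claims about objective averages and accumulation points are immediate from Theorem 5. For $k=k_n$, relations (5) and (6) and Theorem 5 give

$$
0\ge r\theta^k>f_k(\bar x^k)-f_k(\bar x^{k-1})\to0 .
$$

Hence $\theta^{k_n}\to0$, and so $S_n\to0$. Finally, $(n-1)(S_n-S_{n-1})=\theta^{k_n}-S_n$ for $n\ge2$. If $N^*$ were finite, the nonpositive sequence $\{S_n\}$ would eventually be strictly decreasing, and could not tend to zero. ■

**5. Conclusions.** The 1991 proof of the main theorem passes through seven preliminary results: Lemmas 1, 6, A1 and A2, Theorems 2 and 3, and Corollary 5. The present proof uses three short lemmas, and is simpler in three respects.

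First, a count of vertices replaces Dini's theorem and the extraction of subsequences along which iterates and observations recur together. Second, the packing takes place in $X$ itself, so the appendix on rescaled points in the product of $X$ with the objective axis is not needed. Third, the bounded gaps of Lemma 3 remove the telescoping averages and the separate treatment of finitely and infinitely many incumbent changes.

The last simplification also accounts for the stronger conclusion. Under A1–A3, every accumulation point of the incumbents is optimal with probability one, without regularization and without rebuilding the cuts of former incumbents.
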